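# When Removing Arbitrage Breaks Sybilproofness

Claude

*Autonomous unpublished manuscript*

Chen, Devanur, Pennock, and Vaughan [2014] removed the arbitrage from weighted score wagering on binary events, while keeping sybilproofness, by scoring each agent against a reference prediction computed from the other bets. We ask whether this can be done for a given continuous, strictly proper scoring rule when there are more outcomes. We show that a reference is sybilproof exactly when adding a bet never decreases the arbitrage that the center removes, in any outcome. With three or more outcomes, such a reference may not exist. There is none for the power rule of exponent 8, or for any rule in a set that is open and dense in the uniform norm. A power rule has one for every number of outcomes if and only if its exponent is at most 2. Above this threshold, changing the stakes does not help. In any individually rational, sybilproof, arbitrage-free mechanism that pays by such a rule and limits losses to wagers, an agent who knows the outcome can win only $O(1)$ from $m$ agents who each stake one unit on a different outcome. Here an arbitrage is a bet that never loses and sometimes wins. Bets that win in every outcome can always be eliminated.

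Additional Key Words and Phrases: Wagering mechanisms; no arbitrage; sybilproofness; scoring rules; opinion pooling

## 1. INTRODUCTION

A wagering mechanism collects a prediction and a wager from each agent, and settles the bets once the outcome is known. The weighted score wagering mechanisms (WSWMs) of Lambert et al. [2008] do this with any bounded strictly proper scoring rule and any finite number of outcomes. They are sybilproof: nobody gains by betting under several names.

Chen et al. [2014] found that WSWMs admit arbitrage whenever the other agents disagree. Their no-arbitrage wagering mechanisms (NAWMs) compare an agent's score with that of a single reference prediction. For binary events, suitable quasi-arithmetic means, which they call $f$-norms, give references that preserve sybilproofness. They remark that their arbitrage interval and their condition for weak budget balance extend to more outcomes, but make no such claim for sybilproofness.

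In this paper, we ask whether arbitrage can be removed from *every* WSWM without losing sybilproofness. We call a scoring rule *repairable* if some NAWM that uses it is sybilproof. All rules in this paper are continuous and strictly proper. The answer is yes for two outcomes and no for any larger number.

The paper makes five contributions.

1. We characterize the sybilproof NAWMs for any finite number of outcomes (Theorem 3.1). For binary events, their references form a lattice, which can contain much besides $f$-norms (Corollary 3.3). This is the part of Chen et al.'s concluding characterization problem that concerns sybilproofness of NAWMs.
2. For three or more outcomes, power rules of exponent at least 8 are not repairable (Corollary 4.2), and the repairable rules are nowhere dense in the uniform norm (Theorem 4.3). Nothing is assumed about the reference, not even continuity or neutrality.
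3. For separable rules, we bound the winnings that sybilproofness and no arbitrage allow, even when stakes may depend arbitrarily on the other bets (Theorem 5.1).
4. We determine which rules of the beta family, including the power rules, are repairable for every number of outcomes (Theorem 5.3).
5. For every rule, we give a sybilproof mechanism in which no bet wins in all outcomes (Proposition 5.4).

Some routine proofs are deferred to the appendix.

### 1.1. Other Related Work

The closest later work is by Neyman and Roughgarden [2021]. Generalizing Chun and Shachter [2011], they study the pool of predictions whose arbitrage profit is the same in every outcome. It is always defined exactly when the rule has *convex exposure*, which holds for all binary rules but not in general. Their pool is an $f$-norm in coordinates that make every score concave. Such coordinates are studied in machine learning as link functions [Reid et al. 2012; Kamalaruban et al. 2015]. Our positive results combine these known pools with Theorem 3.1. Our negative results must exclude all references, including those that come from no link.

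Other work on arbitrage changes the model. Chen et al. [2019] randomize the payoffs, and Neyman and Roughgarden [2022] consider coalitions facing contract functions. Luo et al. [2026] charge for wagers and use a linear pool as the reference.

The condition in Theorem 3.1 resembles population monotonicity in cooperative games [Sprumont 1990]. The contrast between two and three outcomes recalls the nonexistence of superadditive bargaining solutions for three players [Perles 1982]. The obstruction in Section 4 is modeled on classification with a reject option [Chow 1970]. We use no results from these three papers.

## 2. PRELIMINARIES

Sections 2.1 and 2.2 restate the model of Chen et al. [2014] for $m$ outcomes. Section 2.3 describes the mechanisms that we study.

### 2.1. Wagering Mechanisms

The outcomes are $1,\dots,m$, with $m\ge2$. Let $\Delta$ be the probability simplex and $e_x$ its vertex for outcome $x$. A *bet* is a pair $b=(p,w)$ with $p\in\Delta$ and $w>0$. A *profile* $T$ is a finite multiset of bets, with total wager $W_T$. We write $T+b$ for the result of adding a bet. Inequalities between vectors are coordinatewise, and $\mathbf 1$ is the all-ones vector.

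Mechanisms are anonymous and accept any number of bets. An agent who places $b$ against the profile $T$ receives the net payoff vector $\Pi(b,T)\in\mathbf R^m$, with $\Pi(b,\emptyset)=0$. She cannot lose more than her wager. Agents are risk neutral and have immutable beliefs.

### 2.2. Properties of Wagering Mechanisms

All mechanisms below are incentive compatible: against a nonempty profile, an agent's unique best prediction is her belief. The other properties can then be stated as follows.

(a) **Individual rationality:** $\langle q,\Pi((q,w),T)\rangle\ge0$ for all $q,w,T$.

(b) **Weak budget balance:** $\sum_{b\in T}\Pi(b,T-b)\le0$ for all $T$.

(c) **No arbitrage:** $\Pi(b,T)\ge0$ implies $\Pi(b,T)=0$.

(d) **Sybilproofness:** for every belief $q$, profile $T$, and nonempty profile $S$,
$$\sum_{b\in S}\langle q,\Pi(b,T+S-b)\rangle\le\langle q,\Pi((q,W_S),T)\rangle .$$

We allow $T=\emptyset$ in (d), so (d) includes (b).

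### 2.3. Scoring Rules and No-Arbitrage Wagering Mechanisms

A *rule* is a continuous map $s:\Delta\to\mathbf R^m$ such that
$$D(q,p):=\langle q,s(q)-s(p)\rangle>0\qquad\text{whenever }p\ne q .$$
By compactness, $D(q_n,p_n)\to0$ implies $\|q_n-p_n\|\to0$. The *power rule* of exponent $\gamma>1$ is
$$s_x(p)=\gamma p_x^{\gamma-1}-(\gamma-1)\sum_y p_y^\gamma .$$
The case $\gamma=2$ is the Brier rule.

Let $B(T)=\sum_{(p,w)\in T}w\,s(p)$. The WSWM with rule $s$ pays
$$\Pi^{\rm WS}((p,w),T)=\frac{w}{w+W_T}\bigl(W_Ts(p)-B(T)\bigr).$$
A *reference* is any function assigning a prediction $r_T$ to each nonempty profile $T$. The corresponding NAWM pays
$$\Pi^{\rm NA}((p,w),T)=\frac{wW_T}{w+W_T}\bigl(s(p)-s(r_T)\bigr).$$
Define the *arbitrage vector* $A(T)=W_Ts(r_T)-B(T)$, with $A(\emptyset)=0$. It is what an agent with unlimited funds would collect from the WSWM by predicting $r_T$. Then
$$\Pi^{\rm NA}((p,w),T)=\Pi^{\rm WS}((p,w),T)-\frac{w}{w+W_T}A(T).\tag{1}$$

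Losses are limited to wagers once $s$ is rescaled to have range in $[0,1]$. Multiplying $s$ by a positive constant, or adding a constant vector, does not affect repairability. We therefore ignore this normalization until Section 5.

More generally, a mechanism is *built on $s$* if $\Pi((p,w),T)=c(T,w)s(p)+h(T,w)$ for nonempty $T$, with a *multiplier* $c(T,w)>0$. The following lemmas show that references are unavoidable in this class. The first is a form of the max-min property of Neyman and Roughgarden [2021]. The second extends the form in Theorem 4.1 of Chen et al. [2014] to $m$ outcomes.

**LEMMA 2.1.** *Let $U(p)=cs(p)+h$ with $c>0$. Suppose $r$ minimizes $\langle q,U(q)\rangle$ over $q\in\Delta$, with minimum value $F$. Then $U(r)\ge F\mathbf 1$.*

**LEMMA 2.2.** *A mechanism built on $s$ satisfies individual rationality and no arbitrage if and only if*
$$\Pi((p,w),T)=c(T,w)\bigl(s(p)-s(r(T,w))\bigr)$$
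*for some predictions $r(T,w)\in\Delta$.*

## 3. SYBILPROOF NO-ARBITRAGE WAGERING MECHANISMS

In this section, we reduce sybilproofness to a condition on single bets. Only one attack matters. An agent places nearly all of her money on her true belief, and uses one side bet to move the reference that this large bet faces.

**THEOREM 3.1.** *For an NAWM, the following are equivalent.*

1. *The mechanism is sybilproof.*
2. *$A(T+b)\ge A(T)$ for every profile $T$ and bet $b$.*
3. *For every profile $T$, bet $b=(p,w)$, and belief $q$,*
$$(W_T+w)\,D(q,r_{T+b})\le W_T\,D(q,r_T)+w\,D(q,p).\tag{2}$$

*Terms multiplied by $W_\emptyset$ are read as zero.*

PROOF. The right side of (2) minus its left side is $\langle q,A(T+b)-A(T)\rangle$. Hence statements 2 and 3 are equivalent.

Suppose the mechanism is sybilproof. Let an agent with belief $q$ place the two bets $(q,\Omega)$ and $b$ against $T$. The first has expected payoff
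$$\frac{\Omega\,(W_T+w)}{\Omega+W_T+w}\,D(q,r_{T+b}).$$
The second has expected payoff $c\,(D(q,r')-D(q,p))$ for some prediction $r'$ and some $0<c\le w$. This is at least $-wD(q,p)$. A single truthful bet earns at most $W_TD(q,r_T)$ in expectation, whatever its size. Letting $\Omega\to\infty$ gives (2).

Conversely, suppose statement 2 holds. Fix $q,S,T$ and put $W=W_S+W_T$. The WSWM terms in (1) satisfy
$$\sum_{b\in S}\langle q,\Pi^{\rm WS}(b,T+S-b)\rangle=\frac{\langle q,\,W_TB(S)-W_SB(T)\rangle}{W}\le\langle q,\Pi^{\rm WS}((q,W_S),T)\rangle,$$
because $\langle q,B(S)\rangle\le W_S\langle q,s(q)\rangle$. By statement 2, the subtracted terms satisfy
$$\sum_{b=(p,w)\in S}\frac wW A(T+S-b)\ge\frac{W_S}WA(T).$$
Together these give sybilproofness. □

Statement 2 can also be written as
$$(W_T+w)\,s(r_{T+b})\ge W_T\,s(r_T)+w\,s(p).\tag{3}$$
So the new reference must be an arbitrage point for the *two* bets $(r_T,W_T)$ and $(p,w)$. Induction gives $A(T)\ge0$. In particular, the sufficient condition for weak budget balance in Theorem 4.4 of Chen et al. [2014] is necessary for sybilproofness.

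### 3.1. Example References

The usual pools satisfy (3) by Jensen's inequality. The next corollary is essentially the argument behind Theorem 5.8 of Chen et al. [2014].

**COROLLARY 3.2.** *Let $f$ be a bijection from $\Delta$ onto a convex set, with every $s_x\circ f^{-1}$ concave. Then the $f$-norm*
$$r_T=f^{-1}\Bigl(\sum_{(p,w)\in T}\frac{w}{W_T}f(p)\Bigr)$$
*is a sybilproof reference. Thus $s$ is repairable if every $s_x$ is concave. It is also repairable if it has convex exposure, meaning that $s(\Delta)$ is convex modulo $\mathbf R\mathbf 1$. Every binary rule has convex exposure.*

These are not the only sybilproof references. For binary events, identify a prediction with the probability of outcome 1.

**COROLLARY 3.3.** *For $m=2$, the pointwise supremum and infimum of any nonempty family of sybilproof references are sybilproof.*

PROOF. One score is continuous and increasing in the prediction, and the other is continuous and decreasing. A supremum or infimum of references therefore gives the supremum of one score and the infimum of the other. Both operations preserve (3). □

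For example, take the Brier rule. Let $f(p)=p^2$ on $[0,\frac12]$ and $f(p)=\frac12-(1-p)^2$ on $[\frac12,1]$. The $f$-norm and the weighted mean are both sybilproof [Chen et al. 2014, Lemma 5.7 and Theorem 5.8], so their maximum is too. This maximum equals $\frac12$ on each of the profiles
$$\{(0,3),(\tfrac34,4)\}\qquad\text{and}\qquad\{(\tfrac14,2),(1,1)\},$$
but is below $\frac12$ on their union. No quasi-arithmetic mean behaves this way.

### 3.2. Other Multipliers

Repairability is not an artifact of the multiplier $wW_T/(w+W_T)$. The next result covers $\min\{w,W_T\}$, for instance, and lets the reference depend on the agent's own wager.

**PROPOSITION 3.4.** *Suppose a mechanism built on $s$ satisfies individual rationality, no arbitrage, and sybilproofness. If $c(T,w)\le w$ and $\lim_{w\to\infty}c(T,w)=W_T$ for all nonempty $T$, then $s$ is repairable.*

## 4. THREE OR MORE OUTCOMES

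We now show that (3) can have no solution. We begin with an example in which symmetry pins down the reference.

Take three outcomes and the power rule of exponent 4. Suppose the NAWM is neutral, so that relabeling the outcomes relabels the reference. Let $T=\{(e_2,1),(e_3,1)\}$. Then $r_T=(a,\frac{1-a}2,\frac{1-a}2)$ for some $a$, and
$$D(e_1,r_T)=1-a^3(4-3a)+\tfrac38(1-a)^4\le\tfrac{11}8 .$$
An agent who is sure of outcome 1 can therefore win at most $11/4$ with one bet.

Suppose she first places $(e_1,1)$ under a false name. That bet cannot lose if she is right, and it makes the reference for her main bet uniform. The uniform prediction has divergence $26/27$ from $e_1$. A main bet of size 100 now wins
$$\frac{300}{103}\cdot\frac{26}{27}>2.8>\frac{11}4 .$$
Thus no neutral NAWM with this rule is sybilproof.

### 4.1. An Obstruction without Symmetry

The general argument considers a rule with three bold predictions and a cautious region between them. Adding enough bets on outcome 2 to a group betting on outcome 1 makes the reference cautious. The same holds for bets on outcome 3. Now add both sets of bets. One order of insertion forces the reference to score well on outcome 2, and the other forces it to score well on outcome 3. No prediction does both.

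Let $H=\{p\in\Delta:p_1=\frac12\}$.

**LEMMA 4.1.** *Let $m\ge3$, and let $q^2,q^3$ be predictions with first coordinate below $\frac12$. Let $\delta,\theta>0$ satisfy $3\delta<2\theta(1-3\delta)$. The rule $s$ is not repairable if all of the following hold.*

*(i) $s_y(q^y)\ge1-\delta$ for $y=2,3$.*

*(ii) $s_2(p)\ge-\delta$ and $s_3(p)\ge-\delta$ for $p\in H$.*

*(iii) $s_2(p)+s_3(p)\le\delta$ whenever $s_1(p)\ge\min\{s_1(q^2),s_1(q^3)\}$.*

*(iv) $D(e_1,p)\ge\theta D(e_1,q^y)$ for $p\in H$ and $y=2,3$.*

PROOF. Suppose $r$ satisfies (2), and hence (3). All bets in this proof have wager 1, and $o(1)$ refers to $N\to\infty$.

For $y\in\{2,3\}$, let $T^y_k$ consist of $N$ bets on $e_1$ and $k$ bets on $q^y$. Write $r^y_k$ for its reference. Iterating (2) from the empty profile gives
$$(N+k)D(e_1,r^y_k)\le kD(e_1,q^y),\qquad (N+k)D(q^y,r^y_k)\le ND(q^y,e_1).\tag{4}$$
Hence $r^y_0=e_1$, and $r^y_k\to q^y$ as $k\to\infty$. Let $k_y\ge1$ be the least $k$ for which the first coordinate of $r^y_k$ is at most $\frac12$.

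Applying (2) with $q=r^y_{k-1}$ gives $D(r^y_{k-1},r^y_k)\le(\max D)/N$. So consecutive references are $o(1)$ apart, uniformly in $k$, and $r^y_{k_y}$ is within $o(1)$ of $H$. By continuity, (ii) and (iv) hold at $r^y_{k_y}$ up to $o(1)$. The first inequality in (4) then gives $k_y\ge(\theta-o(1))N$.

Let $T$ consist of $N$ bets on $e_1$, $k_2$ bets on $q^2$, and $k_3$ bets on $q^3$. Put $K=k_2+k_3$. Build $T$ from $T^3_{k_3}$ by adding the bets on $q^2$. By (3), (i), and (ii),
$$(N+K)\,s_2(r_T)\ge(1-\delta)k_2-(\delta+o(1))(N+k_3).$$
Building $T$ from $T^2_{k_2}$ instead gives
$$(N+K)\,s_3(r_T)\ge(1-\delta)k_3-(\delta+o(1))(N+k_2).$$

Since $A(T)\ge0$, the score $s_1(r_T)$ is at least a weighted average of $s_1(e_1)$, $s_1(q^2)$, and $s_1(q^3)$. The first of these is the largest, so (iii) applies to $r_T$. Adding the last two displays yields
$$(1-3\delta-o(1))K\le(3\delta+o(1))N .$$
As $K\ge(2\theta-o(1))N$, this contradicts $3\delta<2\theta(1-3\delta)$. □

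**COROLLARY 4.2.** *For $m\ge3$ and $\gamma\ge8$, the power rule is not repairable.*

PROOF. Take $q^y=e_y$, $\delta=(\gamma-1)2^{1-\gamma}$, and $\theta=(1-(\gamma+1)2^{-\gamma})/\gamma$. Condition (i) holds because $s_y(e_y)=1$.

On $H$, every coordinate is at most $\frac12$, so $2^{-\gamma}\le\sum_yp_y^\gamma\le2^{1-\gamma}$. The upper bound gives (ii). The lower bound gives $D(e_1,p)\ge1-(\gamma+1)2^{-\gamma}$, which is (iv) because $D(e_1,e_y)=\gamma$. Properness at the belief $(e_2+e_3)/2$ gives $s_2+s_3\le2^{2-\gamma}\le\delta$ everywhere, so (iii) holds.

It remains to check that $3\gamma\delta<2\gamma\theta(1-3\delta)$. At $\gamma=8$, the left side is $21/16$ and the right side exceeds $1.6$. For $\gamma\ge8$, the left side decreases and the right side increases. □

### 4.2. Most Rules Are Not Repairable

The obstruction can be shrunk into a corner of the simplex and added to any rule.

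**THEOREM 4.3.** *Let $m\ge3$. In the space of rules with the uniform norm, the repairable rules form a closed, nowhere dense set.*

PROOF. *Closedness.* Let repairable rules $s^n$ converge to a rule $s$, and let $r^n$ be sybilproof references for them. The space of references is a product of copies of $\Delta$, so the sequence $r^n$ has a cluster point $r$. Each inequality (3) involves at most two values of the reference, and therefore passes to the limit. Thus $r$ is sybilproof for $s$.

*Rescaling outcomes.* For $\eta\in(0,1)$, let $\lambda=(\eta,1,\dots,1)$. Define
$$Z(p)=\sum_y\frac{p_y}{\lambda_y},\qquad \rho(p)_x=\frac{p_x}{\lambda_xZ(p)},\qquad (Lu)_x(p)=\frac{u_x(\rho(p))}{\lambda_x}.$$
The map $\rho$ is a homeomorphism of $\Delta$, and $L$ is linear and invertible. Since
$$\langle q,(Lu)(p)\rangle=Z(q)\,\langle\rho(q),u(\rho(p))\rangle,$$
$u$ is a rule if and only if $Lu$ is. Condition (3) is coordinatewise, so transporting bets and references by $\rho$ shows that $u$ is repairable if and only if $Lu$ is.

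*Density of the complement.* Fix a rule $s$ and $\varepsilon>0$. We may assume $s(e_1)=0$. Let $v$ be the power rule of exponent 8, whose values lie in $[-7,1]$. The rule $s+\varepsilon L^{-1}v$ is within $7\varepsilon$ of $s$. It is repairable if and only if
$$\sigma=v+\varepsilon^{-1}Ls$$
is repairable. We show that Lemma 4.1 applies to $\sigma$ when $\eta$ is small.

Take $\delta=0.06$ and $\theta=0.12$, which satisfy $3\delta<2\theta(1-3\delta)$. By the computations in Corollary 4.2, $v$ satisfies (i), (ii), and (iv) strictly with these constants and $q^y=e_y$. Fix $\kappa\in(0,\frac12)$ small enough that this remains true with $q^y=\kappa e_1+(1-\kappa)e_y$.

On the set $\{p:p_1\ge\kappa\}$, we have $\rho(p)\to e_1$ uniformly as $\eta\to0$. Hence $(Ls)_x\to0$ uniformly there for $x\ne1$. For $x=1$, properness gives $s_1\le0$ and $\langle\rho(p),s(\rho(p))\rangle\ge0$. Therefore
$$0\ge(Ls)_1(p)\ge-\sum_{x\ne1}\frac{p_x}{p_1}\,s_x(\rho(p)),$$
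and the right side tends to zero uniformly. So $\sigma\to v$ uniformly on this set, which contains $H$, $e_1$, $q^2$, and $q^3$. Conditions (i), (ii), and (iv) hold for $\sigma$ when $\eta$ is small.

For (iii), note that $\sigma_1(q^y)\ge-8$ for small $\eta$. If $\sigma_1(p)\ge-8$, then $v_1\le1$ gives
$$s_1(e_1)-s_1(\rho(p))\le9\varepsilon\eta .$$
By strict properness, $\rho(p)\to e_1$ uniformly over all such $p$. Hence $\sigma_2(p)+\sigma_3(p)\le2^{-6}+o(1)<\delta$, as required. □

The choice of norm matters. Every rule sufficiently close to the Brier rule in $C^2$ has concave scores, and is repairable by Corollary 3.2.

## 5. MANY OUTCOMES AND ARBITRARY STAKES

A center might try to escape Section 4 by lowering the multiplier on troublesome profiles. In this section, we allow every multiplier and measure what this costs. The result is a sharp threshold for the power rules.

Let $g\in C^1[0,1]$ be strictly convex, normalized so that $g(0)=g'(0)=0$ and $g(1)=1$. It defines a *separable rule* for every $m$:
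$$s_x(p)=g'(p_x)-z(p),\qquad z(p)=\sum_y\zeta(p_y),\qquad\zeta(t)=tg'(t)-g(t).$$
The power rule has $g(t)=t^\gamma$. The function $\zeta$ is nonnegative and nondecreasing, and
$$D(e_x,p)=1+z(p)-g'(p_x).$$
Define
$$\varphi(t)=1-\frac{g'(t)}{1+\zeta(t)}=\frac{g(1)-g(t)-(1-t)g'(t)}{1+\zeta(t)} .$$
By strict convexity, $\varphi$ is positive and nonincreasing on $[0,1)$. Since $z(p)\ge\zeta(p_x)$,
$$D(e_x,p)\ge\varphi(p_x)\,(1+z(p)).\tag{5}$$

Let $V(T,x)=\sup_w\Pi_x((e_x,w),T)$ be the most that an agent who knows the outcome is $x$ can win from $T$. For a set $X$ of outcomes, let $T_X=\{(e_y,1):y\in X\}$. The *depth* of a mechanism is $\max_xV(T_{\{1,\dots,m\}},x)$. Here the agent faces $m-1$ opponents who are certain and wrong. A WSWM whose scale is fixed independently of $m$ has depth proportional to $m-1$.

**THEOREM 5.1.** *Suppose a mechanism built on a separable rule limits losses to wagers and satisfies individual rationality, no arbitrage, and sybilproofness. Whatever its multipliers, its depth is at most*
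$$\prod_{k=2}^m\frac1{\varphi(1/k)} .$$

PROOF. Write the payoffs as in Lemma 2.2. For $k\ge2$, let
$$M_k=\sup_{|X|=k,\ w>0}c(T_X,w)\bigl(1+z(r(T_X,w))\bigr).$$
Since $g'\ge0$, we have $V(T_X,x)\le M_k$ for every $x$ and every $X$ of size $k$.

Fix such an $X$ and a wager $w$, and abbreviate $c=c(T_X,w)$ and $r=r(T_X,w)$. Some $x\in X$ has $r_x\le1/k$. By (5),
$$\varphi(1/k)\,c\,(1+z(r))\le c\,D(e_x,r)=\Pi_x((e_x,w),T_X).$$

Now let an agent with belief $e_x$ place the bets $(e_x,w)$ and $(e_x,1)$ against $T_{X\setminus\{x\}}$. The first bet faces exactly $T_X$. The second has nonnegative payoff in outcome $x$, by individual rationality. Sybilproofness therefore gives
$$\Pi_x((e_x,w),T_X)\le V(T_{X\setminus\{x\}},x).$$

For $k\ge3$, the right side is at most $M_{k-1}$. For $k=2$ it is at most 1, because the mechanism is weakly budget balanced and the only opponent can lose at most 1. Thus $M_2\le1/\varphi(1/2)$ and $M_k\le M_{k-1}/\varphi(1/k)$. The depth is at most $M_m$. □

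**COROLLARY 5.2.** *Fix $g$, and consider mechanisms as in Theorem 5.1.*

1. *If $\sum_kg'(1/k)<\infty$, their depth is bounded by a constant depending only on $g$.*
2. *If $g'(t)\le\kappa t$ near 0 for some $\kappa<1$, their depth is $O(m^\kappa)$, and the rule is not repairable for any sufficiently large $m$.*

PROOF. Both bounds follow from Theorem 5.1 and $\varphi(1/k)\ge1-g'(1/k)$.

For the last claim, note that all scores lie in $[-g'(1),1]$. A sybilproof NAWM scaled by $1/(1+g'(1))$ therefore meets the hypotheses of Theorem 5.1. Its reference for $T_{\{1,\dots,m\}}$ gives some outcome probability at most $1/m$. By (5), its depth is at least $m\varphi(1/m)/(1+g'(1))$. This grows linearly in $m$, which contradicts the bound $O(m^\kappa)$. □

### 5.1. A Sharp Threshold

The *beta family* [Buja et al. 2005] has $g''(t)\propto t^{\alpha-1}(1-t)^{\beta-1}$. We take $\alpha,\beta>0$, so that scores are bounded. Power rules are the case $\alpha=\gamma-1$ and $\beta=1$.

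**THEOREM 5.3.** *A separable beta rule is repairable for every $m$ if and only if $\alpha\le1$. In particular, a power rule is repairable for every $m$ if and only if $\gamma\le2$. In these cases linear depth is attainable. Otherwise, every mechanism as in Theorem 5.1 has depth $O(1)$.*

PROOF. If $\alpha>1$, then $g'(t)=O(t^\alpha)$, and both parts of Corollary 5.2 apply.

Suppose $\alpha\le1$ and $\beta\le1$. Write
$$s_x(p)=(g'-\zeta)(p_x)-\sum_{y\ne x}\zeta(p_y).$$
The derivative $(g'-\zeta)'=(1-t)g''$ is nonincreasing, and $\zeta'=tg''$ is nondecreasing. So every $s_x$ is concave, and Corollary 3.2 applies.

Suppose $\alpha\le1$ and $\beta\ge1$. Then $g'$ is concave, so its inverse $h$ is convex. Let $u$ be a convex combination of vectors $(g'(p_x))_x$ with $p\in\Delta$. The sum $\sum_xh(u_x+\tau)$ is at most 1 at $\tau=0$, and at least 1 at $\tau=g'(1)-\max_xu_x$. It equals 1 for some $\tau$ in between. Hence $s$ has convex exposure, and Corollary 3.2 applies again.

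The proof of Corollary 5.2 shows that the resulting NAWMs have linear depth. □

The constant 1 in Corollary 5.2 is best possible. For $\alpha=1$, we have $g'(t)/t\to1+\beta$ as $t\to0$, and these rules are repairable for every $m$ however small $\beta$ is.

### 5.2. What Can Be Saved

For every rule, the center can keep either sybilproofness or no arbitrage in full. In the first case it can still eliminate strictly positive arbitrage, which is the notion used by Luo et al. [2026]. Let
$$F(T)=\min_{q\in\Delta}\sum_{(p,w)\in T}wD(q,p).$$
The minimizer is the generalized pool of Neyman and Roughgarden [2021].

**PROPOSITION 5.4.** *Let $s$ be any rule with range in $[0,1]$.*

1. *The NAWM whose reference is this minimizer is weakly budget balanced.*
2. *The mechanism obtained from (1) by replacing $A(T)$ with the flat fee $F(T)\mathbf 1$ is individually rational and sybilproof, and limits losses to wagers. No bet has a strictly positive payoff in every outcome.*

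The arbitrage left by the flat fee can be large. Take the example that opens Section 4, rescaled to $[0,1]$. As $w\to\infty$, predicting $(0,\frac12,\frac12)$ yields a payoff vector tending to $(\frac34,0,0)$. This is a free ticket whose prize is three eighths of the opponents' total wager.

## 6. CONCLUSION

An NAWM is sybilproof exactly when the arbitrage it removes never decreases as bets are added. This can always be arranged for two outcomes. For three or more, it is impossible for an open dense set of rules in the uniform norm. Among power rules, the Brier rule is the last that can be repaired for every number of outcomes.

We do not have an intrinsic description of the repairable rules for a fixed $m\ge3$. In particular, we have not classified the power rules with $2<\gamma<8$ on three outcomes, and we do not know whether every repairable rule has a sybilproof $f$-norm. Our impossibility results also assume that the rule is fixed. They do not cover mechanisms that change its shape in response to the other bets.

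## A. MISSING PROOFS

### A.1. Missing Proofs in Section 2

PROOF OF LEMMA 2.1. Fix $x$ and let $q=(1-\varepsilon)r+\varepsilon e_x$. By minimality and then properness,
$$F\le\langle q,U(q)\rangle=(1-\varepsilon)\langle r,U(q)\rangle+\varepsilon U_x(q)\le(1-\varepsilon)F+\varepsilon U_x(q).$$
So $U_x(q)\ge F$. Let $\varepsilon\to0$. □

PROOF OF LEMMA 2.2. Fix $T$ and $w$, and apply Lemma 2.1 to $U(p)=\Pi((p,w),T)$. Individual rationality gives $F\ge0$, so $U(r)\ge0$. No arbitrage then gives $U(r)=0$, which is the stated form.

Conversely, with that form a truthful bet has expected payoff $cD(q,r)\ge0$. If $s(p)\ge s(r)$, then $D(r,p)\le0$, so $p=r$ and the payoff is zero. □

### A.2. Missing Proofs in Section 3

PROOF OF COROLLARY 3.2. The point $f(r_{T+b})$ is the average of $f(r_T)$ and $f(p)$ with weights proportional to $W_T$ and $w$. Concavity gives (3). If every $s_x$ is concave, take $f$ to be the identity.

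Under convex exposure, take $f(p)=s(p)$ modulo $\mathbf R\mathbf 1$. This map is injective by strict properness. For any $u\in s(p)+\mathbf R\mathbf 1$, properness gives
$$s_x(p)=u_x-\max_{q\in\Delta}\langle q,u-s(q)\rangle,$$
which is concave in $u$. For $m=2$, the range of $f$ is a connected subset of a line, and so is convex. □

PROOF OF PROPOSITION 3.4. Write the payoffs as in Lemma 2.2. For each integer $\Lambda$, put $r^\Lambda_T=r(T,\Lambda-W_T)$, with an arbitrary value if $\Lambda\le W_T$. Let $r$ be a cluster point of these references as $\Lambda\to\infty$.

Fix $T$, $b=(p,w)$, and $q$. Compare the pair of bets $b$ and $(q,\Lambda-W_{T+b})$ with the single bet $(q,\Lambda-W_T)$. The multiplier of $b$ is at most $w$, so sybilproofness gives
$$c(T+b,\Lambda-W_{T+b})\,D(q,r^\Lambda_{T+b})-wD(q,p)\le c(T,\Lambda-W_T)\,D(q,r^\Lambda_T).$$
The right side is read as zero if $T$ is empty. Passing to the cluster point gives (2). □

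### A.3. Missing Proofs in Section 5

PROOF OF PROPOSITION 5.4. Let $U(p)=W_Ts(p)-B(T)$, so that $\langle q,U(q)\rangle=\sum_{(p,w)\in T}wD(q,p)$. Let $r_T$ be the minimizer. Lemma 2.1 gives
$$A(T)=U(r_T)\ge F(T)\mathbf 1\ge0 .$$
The WSWM payoffs sum to zero, so (1) proves the first part.

The flat-fee mechanism pays $\frac{w}{w+W_T}(U(p)-F(T)\mathbf 1)$. This is at least the payoff of the NAWM above, so it is individually rational and limits losses to wagers. Under the belief $r_T$, every bet has expected payoff at most zero, so none wins in all outcomes.

Finally, $F(\emptyset)=0$ and $F(T+b)\ge F(T)$, since $D\ge0$. The proof that statement 2 of Theorem 3.1 implies sybilproofness uses only these two facts about the subtracted term. It therefore applies here too. □
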